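# A nearest-point proof of convergence for a finite-dimensional primal-dual algorithm framework

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Zhang and Zhu for their primal-dual prediction-correction framework. The setting is theirs: a finite-dimensional convex problem with a saddle point, a positive definite weighting matrix, and a fixed relaxation parameter in $(0,2)$. The limit is identified directly as the point of the closure of the set of iterates that lies nearest to a given saddle point. The proof has no boundedness estimate, no summation of residuals, and no passage to subsequences. We also prove the ergodic and nonergodic $O(1/t)$ rates in this setting, the former with the optimal constant of Gu and Yang.

**Keywords:** primal-dual method; proximal point algorithm; nonexpansive mapping; extremal principle

## 1 Introduction

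Let $f_1$ and $f_2$ be proper convex lower-semicontinuous functions on $R^M$ and $R^N$, and let $B$ be an $M\times N$ matrix. The model

$$\min_x\ f_1(Bx)+f_2(x) \tag{1}$$

is often solved through the saddle-point problem

$$\min_{x\in R^N}\max_{v\in R^M}\ L(x,v):=f_2(x)+\langle Bx,v\rangle-f_1^*(v), \tag{2}$$

where $f_1^*$ is the conjugate of $f_1$, again proper, convex, and lower-semicontinuous.

Chambolle and Pock [1] analyzed a first-order primal-dual method for (2). He and Yuan [2] recognized it as a proximal point algorithm [3] in a weighted norm and added a correction step. Condat [4] treated a more general relaxed method by means of averaged operators. Zhang and Zhu [5] placed a matrix in the primal proximal term and obtained a framework containing several imaging algorithms. Their main theorem [5, Theorem 1] states that the iterates converge to a saddle point when the resulting weighting matrix is positive definite. They also derived two $O(1/t)$ rates.

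Later work has sharpened or shortened rate estimates of this kind. Gu and Yang [6] found the optimal ergodic constant for the relaxed proximal point algorithm. Lu and Yang [7] gave a four-line proof of the ergodic rate without relaxation. Berg Thomsen et al. [8] searched by computer for simple proofs of worst-case bounds.

For convergence of the iterates, there are two standard arguments. One sums a contraction inequality to show that the residuals vanish, and then examines a cluster point [2, 5, 9]. The other, which is the shortest we know, goes back to Edelstein [10] and is also used for paracontractions [11]. It shows that the distances from the iterates to a solution converge, and then evaluates their limit along two subsequences.

We replace this study of the sequence by a single extremal choice. In the closure of the set of iterates, take a point nearest to a solution. One step of the algorithm cannot leave this closure, yet it moves every nonsolution strictly nearer. So the chosen point is a solution, and it follows at once that it is the limit.

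The algebra behind this argument is classical [2, 3, 9], and we prove it in full. The device of minimizing a function that a mapping strictly decreases is borrowed from the familiar proof of the fixed-point theorem for contractive mappings of a compact metric space (see [12] for that theorem). Our contribution is to apply it to the distance from a solution on the closure of one orbit. We have not seen this argument in the literature.

Section 2 recalls the framework, and Section 3 proves convergence. These two sections contain the whole proof of the main theorem. Sections 4 and 5 give the ergodic and nonergodic rates. Section 6 compares the proof with earlier ones, and Section 7 concludes.

## 2 The frame

Write $u=(v,x)\in\Omega:=R^M\times R^N$ and define the set-valued mapping

$$F(u)=\begin{pmatrix}\partial f_1^*(v)-Bx\\ \partial f_2(x)+B^Tv\end{pmatrix}.$$

By the definition of the subdifferential, $u$ is a solution (a saddle point) of (2) exactly when $0\in F(u)$. Moreover,

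$$(u-u')^T(g-g')\ge 0,\qquad \forall g\in F(u),\ g'\in F(u'), \tag{3}$$

because the terms containing $B$ cancel and subdifferentials are monotone.

Fix $\gamma,\tau>0$, $\rho\in(0,2)$, and a symmetric positive definite matrix $P$. The prediction $\tilde u=(\tilde v,\tilde x)$ from a point $u=(v,x)$ is

$$\begin{cases}\tilde v=\arg\min_{y\in R^M}\ f_1^*(y)-\langle Bx,y\rangle+\frac1{2\gamma}\|y-v\|_2^2,\\[3pt] \tilde x=\arg\min_{z\in R^N}\ f_2(z)+\langle Bz,2\tilde v-v\rangle+\frac1{2\tau}\|z-x\|_P^2.\end{cases} \tag{4}$$

Starting from any $u_0\in\Omega$, the iterates are given by the correction

$$u_{k+1}=S(u_k),\qquad S(u):=u-\rho\, r(u),\qquad r(u):=u-\tilde u. \tag{5}$$

This is the scheme (7)-(8) of [5], with the terms that do not depend on the minimization variable omitted. The last norm in (4) is the $P$-norm, as in equations (9) and (37) of that paper. The weighting matrix is

$$Q=\begin{pmatrix}\frac1\gamma I&B\\ B^T&\frac1\tau P\end{pmatrix}.$$

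Throughout, $Q$ is assumed positive definite, and we write $\langle a,b\rangle_Q=a^TQb$ and $\|a\|_Q^2=a^TQa$.

We use one basic fact of convex analysis [9]. If $h$ is proper, convex, and lower-semicontinuous, and $q$ is a quadratic with positive definite Hessian, then $h+q$ has exactly one minimizer $z$, characterized by $-\nabla q(z)\in\partial h(z)$. Hence (4) is well defined and equivalent to

$$\tfrac1\gamma(v-\tilde v)+Bx\in\partial f_1^*(\tilde v),\qquad \tfrac1\tau P(x-\tilde x)-B^T(2\tilde v-v)\in\partial f_2(\tilde x).$$

Subtract $B\tilde x$ from the first inclusion and add $B^T\tilde v$ to the second. We find that $\tilde u$ is the unique point satisfying

$$Q(u-\tilde u)\in F(\tilde u). \tag{6}$$

In particular,

$$u\text{ solves (2)}\iff r(u)=0\iff S(u)=u. \tag{7}$$

## 3 Convergence analysis

Only one inequality is needed, the classical one for averaged mappings.

**Lemma 1** *For all $u,u'\in\Omega$,*

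$$\|S(u)-S(u')\|_Q^2\le\|u-u'\|_Q^2-\rho(2-\rho)\|r(u)-r(u')\|_Q^2. \tag{8}$$

*In particular, $S$ is nonexpansive in the $Q$-norm.*

*Proof* Put $a=u-u'$ and $b=r(u)-r(u')$. By (3) and (6), $\langle a-b,b\rangle_Q\ge0$. Now use

$$\|a-\rho b\|_Q^2=\|a\|_Q^2-\rho(2-\rho)\|b\|_Q^2-2\rho\langle a-b,b\rangle_Q. \qquad\square$$

We can now prove the main theorem of [5].

**Theorem 1** *Suppose that (2) has a solution, $Q$ is positive definite, and $0<\rho<2$. Then, for every $u_0\in\Omega$, the sequence $\{u_k\}$ given by (4)-(5) converges to a solution of (2).*

*Proof* Let $u^*$ be a solution, and let $C$ be the closure of $\{u_0,u_1,\dots\}$. As a nonempty closed set in a finite-dimensional space, $C$ has a point $w$ nearest to $u^*$ in the $Q$-norm. Since $S$ is continuous and maps iterates to iterates, $S(w)\in C$. Hence, by (7) and (8),

$$\|w-u^*\|_Q^2\le\|S(w)-u^*\|_Q^2\le\|w-u^*\|_Q^2-\rho(2-\rho)\|r(w)\|_Q^2.$$

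So $r(w)=0$, and $w$ is a solution. The numbers $\|u_k-w\|_Q$ are nonincreasing because $S$ is nonexpansive and fixes $w$, and their infimum is zero because $w\in C$. Thus $u_k\to w$. $\square$

The existence of a solution is not an added restriction. It is assumed tacitly in [5], where the proof starts from a solution $u^*$, and the conclusion of the theorem implies it.

## 4 Convergence rate in an ergodic sense

Both rates come from the next lemma, which does not depend on Section 3. Write $r_k=r(u_k)=u_k-\tilde u_k$.

**Lemma 2** *Let $t\ge0$ be an integer, $u\in\Omega$, and $g\in F(u)$. With $s=\sum_{k=0}^t r_k$, we have*

$$\sum_{k=0}^t(\tilde u_k-u)^Tg\le\langle u_0-u,s\rangle_Q-\frac\rho2\|s\|_Q^2-\frac{2-\rho}2\sum_{k=0}^t\|r_k\|_Q^2. \tag{9}$$

*Proof* By (5), $\tilde u_k=u_0-\rho\sum_{j<k}r_j-r_k$. Therefore (3) and (6) give

$$(\tilde u_k-u)^Tg\le\langle\tilde u_k-u,r_k\rangle_Q=\langle u_0-u,r_k\rangle_Q-\rho\sum_{j<k}\langle r_j,r_k\rangle_Q-\|r_k\|_Q^2.$$

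Sum over $k$ and use $2\sum_{0\le j<k\le t}\langle r_j,r_k\rangle_Q=\|s\|_Q^2-\sum_{k=0}^t\|r_k\|_Q^2$. $\square$

To eliminate $s$, we use the following form of $\|d-2cs\|_Q^2\ge0$:

$$\langle d,s\rangle_Q-c\|s\|_Q^2\le\frac{\|d\|_Q^2}{4c},\qquad \forall d\in\Omega,\ c>0. \tag{10}$$

**Theorem 2** *Suppose that $Q$ is positive definite and $0<\rho<2$. For an integer $t\ge0$, let $\bar u_t=\frac1{t+1}\sum_{k=0}^t\tilde u_k$. Then*

$$(\bar u_t-u)^Tg\le\frac{\|u-u_0\|_Q^2}{2(\rho t+2)},\qquad\forall u\in\Omega,\ g\in F(u). \tag{11}$$

*Proof* The Cauchy-Schwarz inequality gives $\sum_{k=0}^t\|r_k\|_Q^2\ge\|s\|_Q^2/(t+1)$. So the right-hand side of (9) is at most $\langle u_0-u,s\rangle_Q-c\|s\|_Q^2$, where

$$c=\frac\rho2+\frac{2-\rho}{2(t+1)}=\frac{\rho t+2}{2(t+1)}.$$

Apply (10) and divide by $t+1$. $\square$

Since $\rho t+2>\rho(t+1)$, this implies [5, Theorem 2], where the denominator is $2\rho(t+1)$. The constant in (11) and the Cauchy-Schwarz step are due to Gu and Yang [6, Theorem 5.1], who also showed that the constant is optimal for monotone variational inequalities. Inequality (10) takes the place of the triangle-inequality argument and case distinction that end their proof.

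## 5 Convergence rate in a nonergodic sense

Combining Lemma 2 with the well-known monotonicity of the residuals of a nonexpansive iteration, we recover [5, Theorem 3].

**Theorem 3** *Suppose that $u^*$ solves (2), $Q$ is positive definite, and $0<\rho<2$. Then, for every integer $t\ge0$,*

$$\|u_t-\tilde u_t\|_Q^2\le\frac{\|u_0-u^*\|_Q^2}{\rho(2-\rho)(t+1)}. \tag{12}$$

*Proof* Since $\rho r_k=u_k-u_{k+1}$ and $S$ is nonexpansive, $\|r_k\|_Q$ is nonincreasing. Taking $u=u^*$ and $g=0$ in (9), and $c=\rho/2$ in (10), we get

$$\frac{2-\rho}2(t+1)\|r_t\|_Q^2\le\frac{2-\rho}2\sum_{k=0}^t\|r_k\|_Q^2\le\frac{\|u_0-u^*\|_Q^2}{2\rho}. \qquad\square$$

## 6 Connections with existing proofs

The proofs compared here all begin with (6) and a form of (8). They differ in how convergence is deduced. Quoting the convergence theorem for the proximal point or Krasnosel'skii-Mann iteration only moves this deduction into the cited result, so we compare the arguments themselves.

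### 6.1 The summation argument

The proof in [5], like the usual textbook proof, has five steps.

1. The distances $\|u_k-u^*\|_Q$ are nonincreasing, so the iterates are bounded.
2. Summing (8) gives $\sum_k\|r_k\|_Q^2<\infty$, so $r_k\to0$.
3. Some subsequence $\{u_{k_j}\}$ converges to a point $w$.
4. A passage to the limit along it shows that $w$ is a solution.
5. The distances $\|u_k-w\|_Q$ are nonincreasing, so the whole sequence converges.

In [5], step 4 is carried out in a variational inequality containing the set-valued mapping $F$, which calls for a closed-graph argument. Our proof keeps step 5 and replaces steps 1-4 by the choice of $w$ and one application of (8).

### 6.2 The cluster-point argument

An argument of Edelstein's type [10, 11] avoids the summation but keeps steps 1, 3, and 5. It introduces $\delta=\lim_k\|u_k-u^*\|_Q$ and passes to the limit along both $\{u_{k_j}\}$ and $\{u_{k_j+1}\}$, obtaining

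$$\|w-u^*\|_Q=\delta=\|S(w)-u^*\|_Q.$$

Then (8) forces $r(w)=0$. This is the closest earlier proof, and our use of strict decrease comes from it.

However, only the inequality $\|w-u^*\|_Q\le\|S(w)-u^*\|_Q$ is needed, and for a nearest point of an invariant set it holds by definition. The boundedness step, the limit $\delta$, and both subsequences therefore disappear. In fact, we prove nothing about the distances $\|u_k-u^*\|_Q$.

Compactness is still used, once, in the existence of a nearest point. The proof also relies on $S$ being the same mapping at every step. It thus covers the whole of [5, Theorem 1], but not the extensions to weak convergence in Hilbert space or to variable relaxation parameters, which the summation argument provides [4, 9].

## 7 Conclusions

For a finite-dimensional problem with a saddle point, a positive definite $Q$, and a fixed $\rho\in(0,2)$, convergence of the framework of [5] follows from one classical inequality and the choice of a nearest point. In the same setting, one further lemma yields the nonergodic rate of [5] and the optimal ergodic rate of [6].
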